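# About the Carnot Groups on Which Every Horizontally Convex Function Is Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real functions on a Carnot group which are convex along horizontal segments, with no assumption of measurability or boundedness. We prove that all these functions are continuous iff each layer of degree at least three of the Lie algebra is spanned by brackets $[X,[X,Y]]$ with $X$ horizontal. The same condition is necessary and sufficient for their horizontal Gâteaux-differentiability to imply Pansu-differentiability. It holds in every group of step at most four and fails in the free group of rank four and step five. Whenever it fails, there is a nonmeasurable function which is affine on every horizontal plane. We prove also that, on any Carnot group, a measurable horizontally quasiconvex function is Pansu-differentiable almost everywhere outside its level sets of positive measure.

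**Key Words.** Horizontal convexity, quasiconvex functions, Carnot groups, automatic continuity, Gâteaux-differentiability, Pansu-differentiability.

## 1. Introduction

Let
$$G=V_1\oplus\cdots\oplus V_s,\qquad [V_1,V_j]=V_{j+1},\qquad V_{s+1}=\{0\},$$
be a finite-dimensional real Lie algebra. With the Baker–Campbell–Hausdorff product $x\cdot y$, it is a Carnot group of step $s$ and rank $\dim V_1$. The identity is $0$, and $x^{-1}=-x$. The vectors of $V_1$ are called horizontal. So are the planes $x\cdot V_1$ and the segments $\{x\cdot tX\mid a\le t\le b\}$, $X\in V_1$.

Let $f$ be a real function on an open set $\Omega\subset G$. It is called *h-convex*, *h-quasiconvex* or *h-affine* if it is convex, quasiconvex or affine in $t$ on each horizontal segment contained in $\Omega$. We call $f$ *Gâteaux-differentiable* at $x$ if there is a linear form $\ell$ on $V_1$ such that
$$\lim_{t\to0}\,[f(x\cdot tX)-f(x)]/t=\ell(X),\qquad X\in V_1.$$
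We call it *Pansu-differentiable* at $x$ if
$$f(x\cdot y)=f(x)+\ell(y_1)+o(\|y\|).$$
Here $y_j$ is the component of $y$ in $V_j$, and $\|y\|$ is the Carnot–Carathéodory distance from $0$ to $y$. For $s=1$, this is Fréchet-differentiability on $\mathbb R^n$.

Crouzeix (Ref. 1) proved that the two kinds of differentiability coincide for quasiconvex functions on $\mathbb R^n$. He proved also that these functions are differentiable almost everywhere (Ref. 2). No regularity is assumed in either result: information along lines controls a whole neighborhood. We ask how much of this remains true when only horizontal lines are available. Already the convex case, which is the elementary starting point of Ref. 1, raises a difficulty, since it is not clear that the function is locally bounded.

Horizontal convexity was developed in Refs. 3 and 4. Balogh and Rickly (Ref. 5) proved that h-convex functions on Heisenberg groups are locally Lipschitz. This was extended to step two by Rickly (Ref. 6) and by Sun and Yang (Ref. 7). In an arbitrary group, it is known for functions which are locally bounded above (Magnani, Ref. 8) or measurable (Ref. 6). Accordingly, later results assume measurability when the step exceeds two; see, for instance, Ref. 9. To our knowledge, it has remained open, apart from particular groups, whether such an assumption is needed.

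The answer depends on the following condition.

**(C)** For each $j\ge3$, the layer $V_j$ is spanned by the vectors $[X,[X,Y]]$, with $X\in V_1$ and $Y\in V_{j-2}$.

In Section 2, we show that (C) holds up to step four and can fail from step five on. When it fails, we construct an h-affine function which is Gâteaux-differentiable everywhere and continuous nowhere. In Section 3, we prove that convexity on the rational points of a group always implies continuity on these points. In Section 4, we deduce the main result: all h-convex functions are locally Lipschitz iff (C) holds. Section 5 deals with quasiconvex functions.

We shall use the following notation. The dilation $\delta_r$ is the automorphism which multiplies $V_j$ by $r^j$. Balls and Lipschitz conditions refer to the distance $\|x^{-1}\cdot y\|$. We have $\|\delta_rx\|=r\|x\|$, and $\|x\|$ is comparable with $\sum_j|x_j|^{1/j}$, where $|\cdot|$ is a Euclidean norm which agrees with $\|\cdot\|$ on $V_1$. Lebesgue measure is invariant under left and right translations, and $\delta_r$ multiplies it by $r^\nu$, where $\nu=\sum_j j\dim V_j$.

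## 2. Affine Functions without Points of Continuity

Condition (C) fails iff there are $j\ge3$ and a nonzero linear form $\lambda$ on $G$, vanishing on all layers other than $V_j$, such that
$$\lambda([X,[X,Y]])=0,\qquad X\in V_1,\quad Y\in G.\tag{1}$$

**Proposition 2.1.** Condition (C) holds if $s\le4$, and also if $[G,G]$ is abelian. It fails in the free Carnot groups of rank four and step $s\ge5$, of rank three and step $s\ge6$, and of rank two and step $s\ge8$.

**Proof.** Let $\lambda$ be a form on $V_j$ satisfying (1). By polarization, $\lambda([a,[b,Y]])$ is antisymmetric in $a,b\in V_1$.

If $j=3$, the form $\lambda([a,[b,c]])$ is therefore alternating, and the Jacobi identity shows that it is zero.

If $j=4$, put $R(a,b,c,d)=\lambda([a,[b,[c,d]]])$. This form is antisymmetric in $(a,b)$ and in $(c,d)$, and its cyclic sum over $b,c,d$ is zero. As for a curvature tensor, it follows that $R(a,b,c,d)=R(c,d,a,b)$. But
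$$2R(a,b,c,d)=\lambda([[a,b],[c,d]])$$
changes sign when the two pairs are exchanged. Hence $R=0$.

If $j\ge4$ and $[G,G]$ is abelian, then $[a,[b,Y]]$ is symmetric in $a,b$ for $Y\in V_{j-2}$. Again $\lambda=0$.

Finally, in rank $r$, the vectors in (C) span a space of dimension at most $\frac12r(r+1)\dim V_{j-2}$. For free groups, Witt's dimension formula gives the following values.

| $r$ | $j$ | $\dim V_{j-2}$ | upper bound for the span | $\dim V_j$ |
|---|---|---|---|---|
| 4 | 5 | 20 | 200 | 204 |
| 3 | 6 | 18 | 108 | 116 |
| 2 | 8 | 9 | 27 | 30 |

In each case, the span is a proper subspace of $V_j$. ∎

Derivations of the field $\mathbb R$ are a classical source of discontinuous homomorphisms of algebraic groups; see Borel and Tits (Ref. 10). We use one to construct our function.

**Theorem 2.1.** If (C) fails, there is a function $f:G\to\mathbb R$ such that $X\mapsto f(x\cdot X)$ is affine on $V_1$ for every $x$, and which is nonmeasurable and unbounded above and below on every nonempty open set. In particular, $f$ is h-affine, Gâteaux-differentiable everywhere, and Pansu-differentiable nowhere.

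**Proof.** Choose a basis in each layer, and let $F$ be the countable field generated by the structure constants. There is a nonzero additive map $D:\mathbb R\to\mathbb R$ such that
$$D(ab)=aDb+bDa,\qquad D=0\ \text{ on }F.$$
Indeed, take a transcendence basis of $\mathbb R$ over $F$ (this uses the axiom of choice), and differentiate rational functions with respect to one of its elements. In characteristic zero, a derivation extends to every algebraic extension. Being additive, nonzero, and zero on $\mathbb Q$, the map $D$ is nonmeasurable and unbounded above and below on every interval.

Let $D$ act on $G$ coordinate by coordinate, and put
$$\omega(x)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}x^{-1}\cdot(x+\varepsilon Dx)=\sum_{k\ge0}\frac{(-\operatorname{ad}x)^k}{(k+1)!}\,Dx.\tag{2}$$
The second equality is the usual formula for the differential of the exponential map. The group law is polynomial with coefficients in $F$, so that
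$$D(x\cdot y)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}(x+\varepsilon Dx)\cdot(y+\varepsilon Dy).$$
The product rule for the left logarithmic derivative then gives
$$\omega(x\cdot y)=e^{-\operatorname{ad}y}\omega(x)+\omega(y).\tag{3}$$

Take $\lambda$ and $j$ as in (1), and define
$$f(x)=\lambda(\omega(x)).$$
Let $X\in V_1$. Since $DX\in V_1$, formula (2) shows that $\omega(X)$ belongs to $V_1+V_2+(\operatorname{ad}X)^2G$, on which $\lambda$ vanishes. By (1) and (3),
$$f(x\cdot X)=f(x)-\lambda([X,\omega(x)]),$$
which is affine in $X$.

Now let $Z$ be a basis vector of $V_j$ with $\lambda(Z)\ne0$. Then $\omega(tZ)=(Dt)Z$, and $\operatorname{ad}Z$ takes its values in the layers of degree greater than $j$. Hence,
$$f(x\cdot tZ)=f(x)+\lambda(Z)\,Dt,\qquad x\in G,\quad t\in\mathbb R.$$
This proves the unboundedness and, by Fubini's theorem, the nonmeasurability. ∎

## 3. Convex Functions on the Rational Points

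A *rational structure* on $G$ is a Lie subalgebra $G_{\mathbb Q}$ over $\mathbb Q$, generated by horizontal vectors, such that a basis of $G_{\mathbb Q}$ over $\mathbb Q$ is a basis of $G$ over $\mathbb R$. Its elements are called rational. They form a dense subgroup.

On $\mathbb R^n$, local upper bounds are obtained by enclosing a neighborhood in a polytope, as in Ref. 1. We shall use instead a maximum principle on finite sets of rational points. Two lemmas are needed. The first is a form of the classical theorem of Chow and Rashevskii.

**Lemma 3.1.** Let a basis of $V_1$ be given. There is a sequence $Y_1,\dots,Y_k$ of vectors of this basis such that the map
$$P(t)=(t_1Y_1)\cdots(t_kY_k)$$
from $\mathbb R^k$ to $G$ is onto and is a submersion outside a closed null set. There is a constant $C$ such that each $x\in G$ is a product of $k$ horizontal vectors of length at most $C\|x\|$. If $G$ has a rational structure, and if $x$ and the basis are rational, these vectors can be taken rational.

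**Proof.** Choose a basis $e_1,\dots,e_n$ of $G$ consisting of iterated brackets of the given vectors. In the expression of $e_a$, multiply the first entry by $\tau$ and replace brackets by group commutators. The result $c_a(\tau)$ is polynomial in $\tau$, and it equals $\tau e_a$ modulo higher layers. The map
$$(\tau_1,\dots,\tau_n)\mapsto c_1(\tau_1)\cdots c_n(\tau_n)$$
is thus triangular with respect to the layers, with the identity on the diagonal. It has a polynomial inverse, whose coefficients are rational in the rational case.

By writing out the commutators, we obtain a map $P$ with a polynomial right inverse. Some minor of order $n$ of the differential of $P$ is then a nonzero polynomial, which proves the first assertion. For the others, apply the right inverse to $\delta_{1/r}x$, with $r$ rational and $\|x\|\le r\le2\|x\|$, and then apply $\delta_r$. ∎

In the rest of this section, $G$ has a rational structure. Let $\Lambda$ be the set of integer combinations of a rational basis of $V_1$. Let $\Gamma$ be the subgroup of $G$ generated by $\Lambda$, and put $\Gamma_N=\delta_{1/N}\Gamma$. By Lemma 3.1, each rational point belongs to $\Gamma_{m!}$ for all large $m$.

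Let $\Lambda_j$ be the additive group generated by the brackets of length $j$ of elements of $\Lambda$. Let $q$ be a common denominator of the Baker–Campbell–Hausdorff coefficients up to order $s$. The additive lattice $\Lambda^*=\bigoplus_j q^{1-j}\Lambda_j$ satisfies $[\Lambda^*,\Lambda^*]\subset q\Lambda^*$. It is therefore a subgroup of $G$, and it contains $\Gamma$. Consequently, the number of points of $\Gamma$ in the ball $B(0,R)$ is finite and bounded by a polynomial in $R$.

The next lemma allows us to reach a prescribed point exactly, using only directions in a narrow cone.

**Lemma 3.2.** Let $K$ be a nonempty open cone in $V_1$. There are a finite set $S\subset\Lambda\cap K$, a nonempty bounded open set $O\subset G$, and a constant $C$ such that, for all large $R$, each point of $\Gamma\cap\delta_RO$ is a product of at most $CR$ elements of $S$.

**Proof.** Let $\Sigma$ be the set of finite products of elements of $\Lambda\cap K$, including the empty product.

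(A) *The group $\Gamma'$ generated by $\Sigma$ is $\Gamma$.* Take $X\in\Lambda\cap K$ and $Y\in\Lambda$. For $m\in\mathbb Z$, put
$$p(m)=Y+mX,\qquad \Delta p(m)=p(m)^{-1}\cdot p(m+1).$$
The operation $\Delta$ preserves the class of polynomial sequences with values in $V_j\oplus\cdots\oplus V_s$, and it acts on their component in $V_j$ as the ordinary difference. Hence $\Delta^dp=0$ for some $d$.

For large $m$, we have $p(m)\in\Lambda\cap K$, so that all $\Delta^ip(m)$ belong to $\Gamma'$. By descending induction on $i$, the relation
$$\Delta^ip(m)=\Delta^ip(m+1)\cdot(\Delta^{i+1}p(m))^{-1}$$
extends this to every $m$. In particular, $Y=p(0)\in\Gamma'$.

(B) *Finitely many sets $\gamma\cdot\Sigma$, $\gamma\in\Gamma$, always have a common point.* This is the usual argument for Ore's condition. Let $a,b\in\Sigma$. By polynomial growth, two of the $2^m$ words of length $m$ in $a,b$ have the same value when $m$ is large. Cancelling their common beginning, we find that $a\cdot\Sigma$ meets $b\cdot\Sigma$.

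Thus $\Sigma^{-1}\cdot\Sigma\subset\Sigma\cdot\Sigma^{-1}$. The latter set is then a group, and it equals $\Gamma$ by (A). It follows that any two sets $\gamma\cdot\Sigma$ meet. Their intersection contains a set of the same form, and the claim follows by induction.

(C) *Reduction of the scale.* Apply Lemma 3.1 to a basis contained in $\Lambda\cap K$. The set $P([0,1]^k)$ has an interior point. The map $x\mapsto x^{-1}\cdot\delta_{1/2}x$ is onto, because its $j$th component is $(2^{-j}-1)x_j$ plus a polynomial in $x_1,\dots,x_{j-1}$. We can therefore find a point $a$ and a bounded open neighborhood $W$ of $a$ such that
$$x^{-1}\cdot\delta_{1/2}a\in P([0,1]^k),\qquad x\in W.$$

Let $\gamma=\delta_Rx\in\Gamma$, with $x\in W$. Choose $t\in[0,1]^k$ such that $x\cdot P(t)=\delta_{1/2}a$, and put $m_l=\lfloor Rt_l\rfloor$. By uniform continuity, there is $R_0\ge1$, independent of $x$ and $t$, such that $x\cdot P(m/R)\in\delta_{1/2}W$ for $R\ge R_0$. This means that
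$$\gamma\cdot P(m)\in\Gamma\cap\delta_{R/2}W,$$
and $P(m)$ is a product of at most $kR$ basis vectors. By repeating this step, we pass from $\gamma$, with at most $2kR$ factors in all, to the finite set
$$T=\Gamma\cap\bigcup_{0<r\le R_0}\delta_rW.$$

By (B), there is $b\in\Gamma$ such that $\tau^{-1}\cdot b\in\Sigma$ for each $\tau\in T$. Fix a word for each of these elements. Let $S$ consist of their letters and of the basis vectors. There is then a constant $C$ such that $\gamma^{-1}\cdot b$ is a product of at most $CR$ elements of $S$, whenever $R\ge R_0$ and $\gamma\in\Gamma\cap\delta_RW$.

Finally, choose a nonempty open set $O$ such that the closure of $O^{-1}$ is contained in $W$. If $R$ is large and $w\in\Gamma\cap\delta_RO$, then $\gamma=b\cdot w^{-1}$ belongs to $\Gamma\cap\delta_RW$, and $\gamma^{-1}\cdot b=w$. ∎

**Theorem 3.1.** Let $U\subset G$ be open, and let $\varphi:U\cap G_{\mathbb Q}\to\mathbb R$. Assume that $t\mapsto\varphi(x\cdot tX)$ is convex on $J\cap\mathbb Q$ whenever $x\in G$ and $X\in V_1$ are rational and $J$ is an interval with $x\cdot JX\subset U$. Then $\varphi$ extends to a locally Lipschitz h-convex function on $U$.

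**Proof.** Fix $x_0\in U$.

(A) *Choice of a neighborhood.* Let $E$ be the closed unit ball of $V_1$, and let $E^i$ be the set of products of $i$ elements of $E$. By Lemma 3.1, $E^k$ contains a closed ball $\bar B(0,r_0)$. Choose $r_0>r_1>\cdots>r_{k-1}>0$, and put $B_i=B(0,r_i)\cdot E^i$. These sets are open and bounded, and
$$\bar B_0\subset B_{k-1}\cdot E,\qquad \bar B_i\subset B_{i-1}\cdot E\quad(1\le i<k).$$
Dilate their union by a small factor $\rho$, and translate it on the left by $x_0$. We obtain a bounded open neighborhood $B$ of $x_0$ such that
$$\bar B\subset B\cdot(\rho E),\tag{4}$$
and such that all points within distance $4\rho$ of $\bar B$ belong to $U$.

(B) *An upper bound.* Let $N=m!$, with $m$ large, and let $M_N$ be the maximum of $\varphi$ on the finite set $B\cap\Gamma_N$.

Fix $p\in\bar B$. By (4), there are $\eta\in\,]0,\rho[$ and a nonempty open set $A\subset V_1$, consisting of nonzero vectors of length less than $2\rho$, such that
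$$z\cdot(-Y)\in B,\qquad z\in B(p,2\eta),\quad Y\in A.$$
Apply Lemma 3.2 to the cone generated by $A$, and let $S,O,C$ be as in that lemma.

If $N$ is large, then for each $X\in S$ there is a positive integer $i$ with $iX/N\in A$. For $z\in B(p,2\eta)\cap\Gamma_N$, the point $z\cdot(-iX/N)$ lies in $B\cap\Gamma_N$, where $\varphi\le M_N$. Convexity on the segment from this point to $z\cdot(X/N)$ gives
$$\varphi(z)\ge M_N\quad\Longrightarrow\quad\varphi(z\cdot(X/N))\ge M_N.\tag{5}$$

Choose $\varepsilon>0$ such that $C\varepsilon\max_{X\in S}|X|<\eta$ and $\delta_\varepsilon O\subset B(0,\eta)$. Choose a rational point $q_p\in p\cdot\delta_\varepsilon O$. The set
$$W_p=\{y\in B(p,\eta)\mid y^{-1}\cdot q_p\in\delta_\varepsilon O\}$$
is an open neighborhood of $p$. Neither $q_p$ nor $W_p$ depends on $N$.

Let $N$ be large, so that in particular $q_p\in\Gamma_N$, and let $y\in W_p\cap\Gamma_N$. Lemma 3.2, with $R=\varepsilon N$, gives
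$$q_p=y\cdot(X_1/N)\cdots(X_l/N),\qquad X_i\in S,\quad l\le C\varepsilon N.$$
All vertices of this path lie in $B(p,2\eta)\cap\Gamma_N$. By (5), if $\varphi(y)=M_N$, then $\varphi(q_p)\ge M_N$.

Cover $\bar B$ by finitely many sets $W_p$, and let $M$ be the largest of the corresponding values $\varphi(q_p)$. We have shown that $M_N\le M$ for all large $m$. Hence $\varphi\le M$ on $B\cap G_{\mathbb Q}$.

(C) *The Lipschitz estimate.* Put $\psi=M+1-\varphi$, and choose $r$ with $B(x_0,2r)\subset B$. The function $\psi$ is positive and concave along the rational segments of $B$. For rational $x\in B(x_0,r)$ and rational $X\in V_1$ with $|X|\le r/2$, it follows that
$$\psi(x\cdot X)\ge(1-|X|/r)\,\psi(x),$$
and so
$$\log\psi(x)-\log\psi(x\cdot X)\le2|X|/r.$$
Join two rational points near $x_0$ by the path of Lemma 3.1, add these inequalities, and then exchange the two points. We find that $\log\psi$, and hence $\varphi$, is Lipschitz on the rational points of a neighborhood of $x_0$.

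Thus $\varphi$ has a unique continuous extension to $U$, which is locally Lipschitz. Each compact horizontal segment of $U$ is a limit of rational ones, so the extension is h-convex. ∎

With all points in place of the rational ones, part (C) applies to any Carnot group. It gives the known fact (Ref. 8) that an h-convex function which is locally bounded above is locally Lipschitz.

## 4. Continuity and Pansu-Differentiation of Convex Functions

Let $G$ be any Carnot group, and let $f$ be h-convex on an open set $\Omega\subset G$. To use Theorem 3.1, we regard all points of $G$ as rational points of a larger group. Put
$$L=\mathbb R\otimes_{\mathbb Q}G,\qquad L_j=\mathbb R\otimes_{\mathbb Q}V_j,\qquad [a\otimes X,b\otimes Y]=ab\otimes[X,Y].$$
Real scalars act on the first factor. Then $L$ is a nilpotent real Lie algebra of infinite dimension, and it is a group under the Baker–Campbell–Hausdorff product. The map
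$$\pi:L\to G,\qquad\pi(a\otimes X)=aX,$$
is a homomorphism of real Lie algebras and of groups. Put $\mathfrak k=\ker\pi$ and $U=\pi^{-1}(\Omega)$.

A finite subset of $V_1$ generates over $\mathbb Q$ a Lie algebra $\mathfrak a$ of finite dimension. The subalgebra $H=\mathbb R\otimes_{\mathbb Q}\mathfrak a$ of $L$ is a Carnot group, with rational structure $1\otimes\mathfrak a$. We call such an $H$ a *piece* of $L$. Each element of $G$ is a finite sum of iterated brackets of horizontal vectors, so each finite subset of $L$ is contained in a piece.

**Lemma 4.1.** There is a function $u:U\to\mathbb R$, continuous and h-convex on $U\cap H$ for every piece $H$, such that
$$u(1\otimes g)=f(g),\qquad g\in\Omega.$$

**Proof.** The set $U\cap H$ is open in $H$, and $f\circ\pi$ is h-convex on it. Apply Theorem 3.1 to the restriction of $f\circ\pi$ to the rational points. If one piece contains another, the two extensions agree on the smaller piece by density. They therefore define a function on $U$. ∎

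At this stage, $u$ and $f\circ\pi$ are known to agree only at rational points. To compare them elsewhere, we introduce
$$\mathfrak h=\{Z\in\mathfrak k\mid u(x\cdot tZ)=u(x)\ \text{ for all }x\in U,\ t\in\mathbb R\}.$$

**Lemma 4.2.** The following properties hold.

(a) $\mathfrak h$ is a real Lie subalgebra of $L$.

(b) $\mathfrak k\cap L_1\subset\mathfrak h$.

(c) If $W\in\mathfrak k\cap L_1$ and $X\in L_1$, then $[W,X]\in\mathfrak h$.

(d) Let $X\in L_1$, $Z\in L$, and $T=[X,[X,Z]]$. If $Z$, $[Z,X]$ and $[Z,T]$ belong to $\mathfrak h$, then so does $T$.

**Proof.** (a) For a piece $H$, the points $z\in\mathfrak k\cap H$ such that $u(x\cdot z)=u(x)$ for all $x\in U$ form a closed subgroup of $H$. Its Lie algebra is $\mathfrak h\cap H$.

(b) The space $\mathfrak k\cap L_1$ is spanned by the vectors
$$W=a\otimes X-1\otimes aX,\qquad a\in\mathbb R,\quad X\in V_1.$$
Let $x=1\otimes g$, with $g\in\Omega$. On the open set of pairs $(\alpha,\beta)\in\mathbb R^2$ for which $g\cdot(\alpha+\beta a)X\in\Omega$, we have
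$$u\big(x\cdot(\alpha\otimes X+\beta\otimes aX)\big)=f\big(g\cdot(\alpha+\beta a)X\big).$$
Indeed, this is true for rational $\alpha,\beta$. The left side is continuous by Lemma 4.1. The right side is continuous because a convex function on an open interval is continuous.

Taking $\alpha=ta$ and $\beta=-t$, we get $u(x\cdot tW)=u(x)$. By density in the pieces containing $W$, this holds for all $x\in U$.

For (c) and (d), fix $x_0\in U$ and a piece $H$ containing $x_0$ and the given vectors. Let $\Omega'$ be an open neighborhood of $\pi(x_0)$ with compact closure in $\Omega$, and put $U'=H\cap\pi^{-1}(\Omega')$. Define
$$v(x)=\int_H\theta(y)\,u(y\cdot x)\,dy,\qquad x\in U',$$
where $\theta\ge0$ is smooth, has integral one, and is supported sufficiently near $0$. The function $v$ is smooth and h-convex, and it tends pointwise to $u$ as the support of $\theta$ shrinks.

We identify vectors of $H$ with left-invariant vector fields. Then $Zv=0$ for $Z\in\mathfrak h\cap H$. The set $U'$ contains the entire line $x\cdot\mathbb RZ$ whenever $x\in U'$ and $Z\in\mathfrak k\cap H$. It is thus enough to prove that the vector under consideration annihilates each such $v$.

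(c) For every real $t$, h-convexity and the relation $Wv=0$ give
$$0\le(X+tW)^2v=X^2v+t[W,X]v.$$
Hence $[W,X]v=0$.

(d) Put $w=X^2v\ge0$. Since $Zv=0$ and $[Z,X]v=0$,
$$Zw=[Z,X]Xv+X[Z,X]v+X^2Zv=[[Z,X],X]v=Tv.$$
Furthermore,
$$Z^2w=ZTv=[Z,T]v=0.$$
So $w$ is affine and nonnegative on each line $x\cdot\mathbb RZ$. It is therefore constant on that line, and $Tv=Zw=0$. ∎

**Theorem 4.1.** If (C) holds, every h-convex function on an open subset of $G$ is locally Lipschitz.

**Proof.** We shall show that $\mathfrak h=\mathfrak k$. The commutative ring $\mathcal A=\mathbb R\otimes_{\mathbb Q}\mathbb R$ acts on $L$ by
$$(a\otimes b)(c\otimes X)=ac\otimes bX,$$
and the bracket is $\mathcal A$-bilinear. Let $I$ be the kernel of the multiplication map $\mathcal A\to\mathbb R$. Clearly $IL\subset\mathfrak k$. The identity
$$c\otimes X-1\otimes cX=(c\otimes1-1\otimes c)(1\otimes X)$$
shows that $x-1\otimes\pi(x)\in IL$ for every $x\in L$. Hence $\mathfrak k=IL$.

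We prove that $I^dL\subset\mathfrak h$ for $d=s,s-1,\dots,1$.

First, for $j\le s$, the space $I^sL_j$ is spanned by brackets of $j$ elements of $IL_1$, since the factors from $I$ can be distributed among the entries. By Lemma 4.2(a) and (b), $I^sL\subset\mathfrak h$.

Now let $d\ge1$, and assume that $I^{d+1}L\subset\mathfrak h$. We prove that $I^dL_j\subset\mathfrak h$ by induction on $j$. For $j=1$ and $j=2$, this follows from Lemma 4.2(b) and (c).

Let $j\ge3$. By (C), each element of $V_j$ is a finite sum of brackets $[X,[X,Y]]$, the real coefficients being absorbed in $Y$. Hence $I^dL_j$ is spanned by the vectors
$$T=[X,[X,Z]],\qquad X\in L_1,\quad Z\in I^dL_{j-2}.$$
The vectors $Z$ and $[Z,X]$ belong to $\mathfrak h$ by the induction on $j$. Moreover,
$$[Z,T]\in I^{2d}L\subset I^{d+1}L\subset\mathfrak h.$$
Lemma 4.2(d) gives $T\in\mathfrak h$, and both inductions are complete.

Thus $u$ is constant on the fibers of $\pi$, and
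$$u(x)=u(1\otimes\pi(x))=f(\pi(x)),\qquad x\in U.$$
Let $H$ be the piece generated by a basis of $V_1$. The linear map $\pi:H\to G$ is onto, so it has a linear right inverse $\sigma$. Then $f=u\circ\sigma$ is continuous. By the remark which follows Theorem 3.1, it is locally Lipschitz. ∎

The passage from partial derivatives to differentiability is now short. For locally Lipschitz h-convex functions, a result of this kind was obtained by Magnani and Scienza (Ref. 11) in terms of the subdifferential. We include a proof of the form which we need.

**Proposition 4.1.** Let $f$ be h-convex and Lipschitz near $x$, and let $X_1,\dots,X_r$ be a basis of $V_1$. If each function $t\mapsto f(x\cdot tX_i)$ is differentiable at $0$, then $f$ is Pansu-differentiable at $x$.

**Proof.** Let $\ell$ be the linear form whose values at the $X_i$ are these derivatives, and put
$$f_\rho(y)=[f(x\cdot\delta_\rho y)-f(x)]/\rho-\ell(y_1).$$
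By Ascoli's theorem, each sequence $\rho\to0$ has a subsequence along which $f_\rho$ converges locally uniformly to a function $g$. This function is h-convex and Lipschitz on $G$, and $g(tX_i)=0$ for all $t$ and $i$. For fixed $y$,
$$|g(y\cdot tX_i)|\le C\|(-tX_i)\cdot y\cdot(tX_i)\|=C\|e^{-t\operatorname{ad}X_i}y\|=o(|t|)$$
as $|t|\to\infty$, because the $j$th component of the last vector is $O(|t|^{j-1})$. A convex function on $\mathbb R$ with this growth is constant. By Lemma 3.1, $g=0$. Hence $f_\rho\to0$ locally uniformly. ∎

**Theorem 4.2.** For a Carnot group $G$, the following statements are equivalent. In (b)–(d), the functions are defined on arbitrary open subsets of $G$.

(a) Condition (C) holds.

(b) Every h-convex function is locally Lipschitz.

(c) Every h-convex function is Pansu-differentiable almost everywhere.

(d) Every h-convex function is Pansu-differentiable wherever it is Gâteaux-differentiable.

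(e) Every h-affine function on $G$ is measurable.

They are true in every group of step at most four. For each $s\ge5$, they are false in some group of step $s$.

**Proof.** Theorem 4.1 shows that (a) implies (b). Statement (b) implies (c) by Pansu's theorem that locally Lipschitz functions are Pansu-differentiable almost everywhere (Ref. 12). It implies (d) by Proposition 4.1, and it clearly implies (e). If (a) fails, the function of Theorem 2.1 violates each of (b)–(e). The last assertions follow from Proposition 2.1. ∎

## 5. Differentiability of Quasiconvex Functions

For the whole class of h-quasiconvex functions, the theorems of Refs. 1 and 2 hold only in step one.

**Example 5.1.** Let $s\ge2$. Horizontal planes are then closed and nowhere dense. We can therefore choose inductively a dense sequence, no two points of which lie on a horizontal line. Let $f=-1$ on this sequence and $f=0$ elsewhere. This Borel function is h-quasiconvex, is Gâteaux-differentiable outside the sequence, and is nowhere continuous.

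In this example, one level set has positive measure. For measurable functions, such level sets are the only obstacle to differentiability almost everywhere. Part (A) of the following proof is close to the density argument of Rickly (Ref. 6). Part (B) adapts the local monotonicity which is familiar in the Euclidean case.

**Theorem 5.1.** Let $f$ be measurable and h-quasiconvex on an open subset $\Omega$ of any Carnot group. Let $F$ be the union of those sets $f^{-1}(c)$ which have positive measure. Then $f$ is Pansu-differentiable at almost every point of $\Omega\setminus F$.

**Proof.** Replacing $f$ by $\arctan f$, we may assume that its variation on each horizontal segment of $\Omega$ is at most $2\pi$. By Fubini's theorem, its horizontal distributional derivatives are then Radon measures. Ambrosio and Magnani (Ref. 13) proved that such a function is approximately differentiable almost everywhere. That is, for almost every $x$ there is a linear form $\ell$ such that, with
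$$e(y)=f(x\cdot y)-f(x)-\ell(y_1),$$
$$\{y\mid |e(y)|>\varepsilon\|y\|\}\ \text{ has density zero at }0,\qquad\text{for each }\varepsilon>0.\tag{6}$$

For any map $P$ of Lemma 3.1, inverse images of null sets are null. By absolute continuity and dilation, there are $\kappa,C>0$ with the following property.

(∗) If $A$ is measurable and $\{t\in[-1,1]^k\mid z\cdot\delta_\rho P(t)\in A\}$ has measure at least one, then $A\cap B(z,C\rho)$ has measure at least $\kappa\rho^\nu$.

(A) *The upper estimate.* Let $x$ satisfy (6). Suppose that $e(y)\ge3\varepsilon\|y\|$ for arbitrarily small $y\ne0$. For such a $y$, put $z=x\cdot y$ and $\rho=\eta\|y\|$, where $\eta>0$.

By quasiconvexity, $f$ does not decrease under at least one of two opposite horizontal steps. For each $t\in[0,1]^k$, we can therefore choose the signs successively so that
$$f(z\cdot\delta_\rho P(\pm t_1,\dots,\pm t_k))\ge f(z).$$
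By (∗), $f\ge f(z)$ on a subset of $B(z,C\rho)$ of measure at least $\kappa\rho^\nu$. If $\eta$ is fixed small enough in terms of $\varepsilon,\ell,C$, each point $x\cdot y'$ of this subset satisfies $\|y'\|\le2\|y\|$ and $e(y')>\varepsilon\|y'\|$. This contradicts (6). Hence
$$\limsup_{y\to0}e(y)/\|y\|\le0.$$
In particular, $f$ is upper semicontinuous almost everywhere.

(B) *The lower estimate.* Call $x$ a *descent point* if a horizontal segment of $\Omega$ joins it to a point $x\cdot X$ at which $f$ is upper semicontinuous and $f(x\cdot X)<f(x)$. For such an $x$, there are $c<f(x)$ and a basis of $V_1$ consisting of vectors close to $X$, such that $f(z\cdot Y)\le c$ for all $z$ near $x$ and all $Y$ in this basis.

Let $P$ be associated with this basis. Repeated use of quasiconvexity gives
$$f(z\cdot\delta_\rho P(t))\le\max[f(z),c],\qquad t\in[0,1]^k,$$
for $z$ near $x$ and $\rho$ small.

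Suppose that $x$ also satisfies (6), and that $e(y)\le-3\varepsilon\|y\|$ for arbitrarily small $y\ne0$. For $z=x\cdot y$ with $y$ small, the last maximum is at most $f(x)+\ell(y_1)-3\varepsilon\|y\|$. As in (A), property (∗) contradicts (6). So $f$ is Pansu-differentiable at every descent point which satisfies (6).

(C) *Almost every point of $\Omega\setminus F$ is a descent point.* Fix a basis of unit vectors of $V_1$ and an associated map $P$. For $\rho>0$, let $E_\rho$ be the measurable set of points $x\in\Omega\setminus F$ such that $\bar B(x,\rho)\subset\Omega$ and
$$f(x\cdot tY)\ge f(x)$$
for each basis vector $Y$ and almost every $t\in[-\rho,\rho]$. By (A) and Fubini's theorem, almost every point of $\Omega\setminus F$ which is not a descent point belongs to some $E_{1/m}$. It remains to show that $E_\rho$ is null.

Suppose that it is not. For $(x,t)\in G\times[-\rho,\rho]^k$, put $z_0=x$ and $z_l=z_{l-1}\cdot t_lY_l$. By continuity of right translations in $L^1$, the pairs for which all $z_l$ lie in $E_\rho$ form a set of positive measure.

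Each map $(x,t)\mapsto(z_l,t)$ preserves measure. For almost all of these pairs, we thus have both $f(z_l)\ge f(z_{l-1})$ and $f(z_{l-1})\ge f(z_l)$, for every $l$. Hence there is $x\in E_\rho$ such that $f(x\cdot P(t))=f(x)$ for all $t$ in a set of positive measure. The level set through $x$ then has positive measure, which contradicts $x\notin F$. ∎
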